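# Boltzmann Routing under Uncertainty: Short Proofs from a Single Energy Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mertikopoulos, Moustakas and Tzanakaki showed that Boltzmann routing tolerates Brownian noise of any intensity. The network's average consumption approaches its minimum at an explicit almost sure rate, and the flow itself converges when the optimum is strict. We derive both results from one differential inequality and the convergence of nonnegative supermartingales. The proofs use no convex duality, time change, law of the iterated logarithm, hitting-time estimate or Markov property. They allow nonsmooth costs and multiple optima, and they show that the coefficient of the iterated-logarithm term in the rate can be made arbitrarily small.

**Index Terms.** Boltzmann routing; exponential weights; relative entropy; supermartingales; uncertainty.

## I. Introduction

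The power consumed by a data network depends on how its traffic is routed, and routing decisions must usually be made from noisy measurements. In the *Boltzmann routing* scheme of Mertikopoulos, Moustakas and Tzanakaki [1], each source accumulates the observed marginal cost of its paths and splits its traffic according to the resulting Gibbs distribution. The main result of [1] is an almost sure bound on the time-averaged consumption [1, Thm. 2]. Its companion states that, at a sufficiently high constant temperature, the flow converges almost surely to a strict optimum if one exists [1, Thm. 3].

The averaging bound is proved in [1] along the lines of [2]. One differentiates a rescaled Fenchel coupling, estimates four terms, and controls the noise by a time change and the law of the iterated logarithm. The extensions to general mirror descent [3], [4] rest on the same energy function. Convergence to a strict optimum takes a separate and longer argument in three stages: neighborhoods of the optimum are recurrent, they trap the process with high probability, and repeated visits make trapping certain. This plan appears in [5, Sec. 4] and is followed in [1] and [3].

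In this paper, we obtain both results from one inequality for the relative entropy. The larger simplification concerns strict optima. There, the Itô correction is at most a multiple of the misrouted traffic, and the restoring drift is at least such a multiple. The entropy is therefore a supermartingale on the whole state space, and none of the three stages is needed.

For the averaging bound we keep the familiar combination of entropy and Itô's formula, but need less around it. The power mean inequality disposes of all terms caused by the varying temperature, and one explicit positive martingale controls the noise. This gives a remainder of order $\sqrt{\log\log t/t}$ in a few lines. The statement in [1] asks for more, because its remainder is *quadratic* in the noise amplitude, whereas the usual argument gives a linear one (cf. [4, Thm. 1]). We prove the quadratic form too, by comparing the flow with the nearest optimum at each instant.

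The individual devices have precedents:

- Itô's formula is applied to the log-sum-exp potential in [6, Sec. 3], for driftless gains.
- The monotonicity of that potential in the learning rate is a standard tool for exponential weights [7].
- Mixtures of exponential martingales go back to Darling, Robbins and Siegmund [8], [9].
- An entropy drift estimate like ours underlies the hitting-time bound of [5].
- The passage from a drift estimate to convergence follows Robbins and Siegmund [10]; see [11] for a recent use with another softmax diffusion.
- The distance to the solution set is a customary Lyapunov function in optimization.

Our contribution is the shorter route through these ideas, together with the sharper remainder.

### Paper outline

Sections II and III describe the network and the dynamics, and Section IV states the results. Appendix A contains two lemmas, from which the theorems are deduced in Appendices B and C.

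## II. System Model and Problem Formulation

Consider a finite network with edge set $\mathcal E$ and source set $\mathcal S$. Source $s$ emits traffic at rate $\varrho_s>0$ over a set $\mathcal A_s$ of $A_s$ paths, and each path belongs to one source. The state space is

$$
\mathcal X=\Big\{x=(x_\alpha):\ x_\alpha\ge0,\ \ \sum_{\alpha\in\mathcal A_s}x_\alpha=\varrho_s\ \text{ for all } s\Big\},
$$

and $\mathcal X^\circ$ denotes the states whose coordinates are all positive. A state $x$ places the load $w_e=\sum_{\alpha\ni e}x_\alpha$ on edge $e$ and consumes $C(x)=\sum_e c_e(w_e)$.

**Assumption 1.** Each $c_e:\mathbb R_+\to\mathbb R$ is convex and nondecreasing.

Thus $C$ is convex and continuous, and it attains its minimum $C^*$ on a compact convex set $\mathcal X^*$. The *price* of path $\alpha$ is $\pi_\alpha(x)=\sum_{e\in\alpha}c_e'(w_e)$, where $c_e'$ is the left derivative (the right derivative at zero load). Prices are bounded on $\mathcal X$, and convexity gives

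$$
\langle\pi(x),p-x\rangle\le C(p)-C(x)\qquad\text{for all }p,x\in\mathcal X. \tag{1}
$$

**Definition 1.** An optimum $x^*$ is *strict*, with gap $\mu>0$, if each source $s$ uses a single path $\alpha_s^*$ at $x^*$, and $\pi_\alpha(x^*)\ge\pi_{\alpha_s^*}(x^*)+\mu$ for all other $\alpha\in\mathcal A_s$.

## III. Boltzmann Routing

The path scores $Y$ and the flow $X$ evolve according to

$$
dY=\pi(X)\,dt+dZ,\qquad 
X_\alpha=\frac{\varrho_s\,e^{-\eta Y_\alpha}}{\sum_{\beta\in\mathcal A_s}e^{-\eta Y_\beta}}\quad(\alpha\in\mathcal A_s). \tag{SBR}
$$

Here $\eta=\eta(t)>0$ is the inverse temperature, and $dZ_\alpha=\sum_{e\in\alpha}\sigma_e(X,t)\,dW_e$ for a standard Wiener process $W$ in $\mathbb R^{\mathcal E}$. Hence

$$
d[Z_\alpha,Z_\beta]=\Sigma_{\alpha\beta}\,dt,\qquad \Sigma_{\alpha\beta}=\sum_{e\in\alpha\cap\beta}\sigma_e^2\ \ge 0 .
$$

Our results apply to any solution of (SBR) with a fixed initial score, under the hypotheses of [1].

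**Assumption 2.** The function $\eta$ is $C^1$ and nonincreasing on $[0,\infty)$, and $t\eta(t)\to\infty$.

**Assumption 3.** The matrix $\Sigma(x,t)$ is uniformly bounded.

We set $K=\sum_s\varrho_s\log A_s$ and fix any constant $\sigma_*\ge0$ such that

$$
\sum_s\varrho_s\max_{\alpha\in\mathcal A_s}\Sigma_{\alpha\alpha}(x,t)\le\sigma_*^2\qquad\text{for all }x,t. \tag{2}
$$

*Remark 1.* The constants in [1] are computed for unit rates $\varrho_s=1$, with $\sigma_*^2=\sup\|\Sigma\|$ for an unspecified norm. For unit rates, (2) holds with the trace norm, which is the convention of [3, Eqs. (3.4)–(3.5)]. With a single source it also holds with the spectral or Frobenius norm. Remark 2 shows that the bound of [1] is false in general for these last two norms.

## IV. Convergence Analysis

We begin with the average consumption $\bar C(t)=t^{-1}\int_0^tC(X(\tau))\,d\tau$.

**Theorem 1.** *Under Assumptions 1–3, for every $\kappa>0$, almost surely as $t\to\infty$,*

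$$
\bar C(t)\le C^*+\frac{K}{t\,\eta(t)}+\frac{\sigma_*^2}{2t}\int_0^t\eta(\tau)\,d\tau+\kappa\,\sigma_*^2\sqrt{\frac{\log\log t}{t}}+\mathcal O(1/t). \tag{3}
$$

*If moreover $\eta(t)\to0$, then $\bar C(t)\to C^*$ almost surely.*

Theorem 2 of [1] is the case of unit rates and $\kappa=2$. Since $\kappa$ is arbitrary, the schedule $\eta(t)=(1+t)^{-1/2}$ gives $\bar C(t)-C^*=o\big(\sqrt{\log\log t/t}\big)$ almost surely.

The next result is Theorem 3 of [1], with an explicit threshold. Write $\bar\sigma^2=\sup_{x,t}\max_\alpha\Sigma_{\alpha\alpha}(x,t)$.

**Theorem 2.** *Under Assumptions 1 and 3, let $x^*$ be a strict optimum with gap $\mu$. If $\eta$ is constant and $\eta\bar\sigma^2<\mu$, then $X(t)\to x^*$ almost surely.*

*Remark 2.* The constant $\sigma_*^2$ in (3) has to grow with the number of sources and with their rates. Take $S$ disjoint copies of a source with rate $\varrho$ and two one-edge paths, and let $c_e(w)=w^2/2$ and $\sigma_e=\eta=1$. In each copy, $\Delta=Y_1-Y_2$ solves

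$$
d\Delta=-\varrho\tanh(\Delta/2)\,dt+\sqrt2\,dB
$$

for a Brownian motion $B$. This diffusion is ergodic, with invariant density proportional to $\cosh(u/2)^{-2\varrho}$. Under that law $X_1/\varrho$ is $\mathrm{Beta}(\varrho,\varrho)$. The excess consumption of one copy is $(X_1-\varrho/2)^2$, so

$$
\bar C(t)-C^*\to \frac{S\varrho^2}{8\varrho+4}\quad\text{(a.s.)}.
$$

Since $\Sigma$ is the identity matrix, this limit exceeds $\|\Sigma\|/2$ in the spectral and Frobenius norms when $\varrho=1$ and $S$ is large. It does so in any fixed norm when $\varrho$ is large. The proofs do not use this remark.

## V. Conclusions and Perspectives

The two principal guarantees of [1] follow from two ways of bounding the same Itô correction. A uniform bound gives the averaging rate, and a bound by the misrouted traffic gives convergence to a strict optimum. The costs enter only through continuity and (1), so the proofs apply to any continuous convex objective on $\mathcal X$ with bounded subgradients. They do rely on the exponential form of (SBR), and so do not replace the analysis of general regularizers in [3], [4]. We have not revisited the results of [1] on noiseless dynamics or on interior optima.

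## Appendix A. Preliminary Results

Besides Itô's formula, we use three textbook facts [12].

- A continuous nonnegative supermartingale converges almost surely to a finite limit.
- If $M$ is a continuous martingale with $M(0)=0$ and $[M](t)\le ct$ for a constant $c$, then $\exp(\lambda M-\lambda^2[M]/2)$ is a martingale for every real $\lambda$.
- The left-endpoint Riemann sums of a continuous adapted integrand converge in probability to its Itô integral.

For $p\in\mathcal X$ and $x\in\mathcal X^\circ$, let $D(p,x)=\sum_\alpha p_\alpha\log(p_\alpha/x_\alpha)$, with $0\log0=0$. Pinsker's inequality states that $D(p,x)\ge\sum_s\|p_s-x_s\|_1^2/(2\varrho_s)$, where $x_s=(x_\alpha)_{\alpha\in\mathcal A_s}$. Define

$$
V_p(t)=\frac{D(p,X(t))-K}{\eta(t)},\qquad 
Q(t)=\sum_s\sum_{\alpha\in\mathcal A_s}\Sigma_{\alpha\alpha}\,X_\alpha\Big(1-\frac{X_\alpha}{\varrho_s}\Big).
$$

**Lemma 1.** *Almost surely, for all $p\in\mathcal X^*$ simultaneously,*

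$$
dV_p\le-\big(C(X)-C^*\big)\,dt+\frac{\eta}{2}\,Q\,dt+\langle p-X,dZ\rangle, \tag{4}
$$

*in the sense that the inequality holds after integration over any bounded time interval.*

*Proof.* Substituting the formula for $X$ into $D$ gives

$$
V_p=\langle p,Y\rangle+\Psi(\eta,Y)+\frac1\eta\sum_s\sum_{\alpha\in\mathcal A_s}p_\alpha\log\frac{p_\alpha}{\varrho_s},
$$

where

$$
\Psi(\eta,y)=\sum_s\varrho_s\log\Big[\Big(\frac1{A_s}\sum_{\alpha\in\mathcal A_s}e^{-\eta y_\alpha}\Big)^{1/\eta}\Big].
$$

The bracket is the power mean of order $\eta$ of the numbers $e^{-y_\alpha}$, so $\Psi$ is nondecreasing in $\eta$. So is the last term of $V_p$, which is a nonpositive constant divided by $\eta$. Since $\dot\eta\le0$, the variation of $\eta$ can only decrease $V_p$.

At $(\eta,Y)$ we have $\partial_\alpha\Psi=-X_\alpha$. Also $\partial_\alpha\partial_\beta\Psi=\eta X_\alpha(\delta_{\alpha\beta}-X_\beta/\varrho_s)$ for $\alpha,\beta\in\mathcal A_s$, and the mixed derivatives between different sources vanish. The off-diagonal second derivatives are nonpositive and $\Sigma_{\alpha\beta}\ge0$, so Itô's formula yields

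$$
dV_p\le\langle p-X,dY\rangle+\frac\eta2\,Q\,dt .
$$

Now insert $dY=\pi(X)\,dt+dZ$ and use (1). Itô's formula was needed only for $\Psi$, so the exceptional null set does not depend on $p$. ∎

For large $t$, write $\ell(t)=\sqrt{t\log\log t}$.

**Lemma 2.** *Let $U$ be a bounded, continuous, adapted process, and let $M(t)=\int_0^t\langle U,dZ\rangle$. Then $M(t)=\mathcal O(\ell(t))$ almost surely. If $\int_0^t\|U\|^2d\tau=o(t)$ almost surely, then $M(t)=o(\ell(t))$ almost surely.*

*Proof.* By Assumption 3, $[M](t)\le c\int_0^t\|U\|^2d\tau$ for a constant $c$. Hence the locally uniformly convergent series

$$
\sum_{n\ge1}n^{-2}\exp\big(2^{-n}M-2^{-2n-1}[M]\big)
$$

is a continuous positive martingale. It converges as $t\to\infty$, so it is bounded by $e^\Gamma$ for some finite random $\Gamma$. The same bound holds for each term, that is,

$$
M(t)\le2^n(\Gamma+2\log n)+2^{-n-1}[M](t)\qquad\text{for all }n\ge1,\ t\ge0 .
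$$

Given $\theta>0$ and large $t$, choose $n$ with $2^n\le\theta t/\ell(t)<2^{n+1}$. Then $\log n=\log\log t+\mathcal O(1)$, so

$$
\limsup_{t\to\infty}\frac{M(t)}{\ell(t)}\le2\theta+\frac1\theta\limsup_{t\to\infty}\frac{[M](t)}{t}.
$$

The same holds for $-M$. Take $\theta=1$ for the first claim, and let $\theta\to0$ for the second. ∎

## Appendix B. Convergence of Long-Term Averages

*Proof of Theorem 1.* Let $R(t)=\int_0^t(C(X)-C^*)\,d\tau=t(\bar C(t)-C^*)$ and $A=\max_sA_s$.

**Step 1: a fixed optimum.** Since $\sum_{\alpha\in\mathcal A_s}X_\alpha^2\ge\varrho_s^2/A$, condition (2) gives $Q\le(1-1/A)\sigma_*^2$. Fix $p\in\mathcal X^*$, integrate (4), and use $V_p\ge-K/\eta$. This gives

$$
R(t)\le V_p(0)+\frac K{\eta(t)}+\Big(1-\frac1A\Big)\frac{\sigma_*^2}2\int_0^t\eta\,d\tau+M(t), \tag{5}
$$

where $M(t)=\int_0^t\langle p-X,dZ\rangle$ is $\mathcal O(\ell(t))$ by Lemma 2. Dividing by $t$ proves (3), except for the coefficient of its iterated-logarithm term.

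If $\sigma_*=0$, then $M=0$ and (3) follows. If $\sigma_*>0$ and $\inf\eta>0$, the spare term $\frac{\sigma_*^2}{2A}\int_0^t\eta\,d\tau$ grows linearly and absorbs $M$, so (3) follows again. If $\eta\to0$, then (5) and $t\eta(t)\to\infty$ give

$$
R(t)=o(t)\quad\text{(a.s.)}, \tag{6}
$$

which is the last assertion of the theorem. It remains to prove (3) when $\sigma_*>0$ and (6) holds.

**Step 2: the nearest optimum.** For $x\in\mathcal X^\circ$, let $P(x)$ minimize $D(\cdot,x)$ over $\mathcal X^*$. The function $D$ is jointly continuous and strictly convex in its first argument, and $\mathcal X^*$ is compact and convex. Hence $P$ is well defined and continuous. We claim that (5) also holds with $p=P(X(0))$ and

$$
M(t)=\int_0^t\langle P(X)-X,dZ\rangle . \tag{7}
$$

Fix $t$, and put $t_i=it/n$ and $p_i=P(X(t_i))$. Integrate (4) over $[t_i,t_{i+1}]$ with $p=p_i$, and sum over $0\le i<n$. By the definition of $P$, we have $V_{p_{i+1}}(t_{i+1})\le V_{p_i}(t_{i+1})$, so the left-hand sides add up to at least $V_{p_n}(t)-V_{p_0}(0)$. We obtain (5) with the noise term

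$$
\sum_{i<n}\langle p_i,Z(t_{i+1})-Z(t_i)\rangle-\int_0^t\langle X,dZ\rangle ,
$$

which tends to (7) in probability as $n\to\infty$. The claim therefore holds almost surely for each $t$, and by continuity for all $t$ at once.

**Step 3: the new integrand is small.** Suppose that $x_n\in\mathcal X^\circ$ converges to some $p\in\mathcal X^*$. Then $D(P(x_n),x_n)\le D(p,x_n)\to0$, so $P(x_n)-x_n\to0$ by Pinsker's inequality. Since $\mathcal X$ is compact and $C$ is continuous, it follows that $P(x)-x\to0$ as $C(x)\to C^*$. As $P(x)-x$ is bounded, for every $\varepsilon>0$ there is a constant $L_\varepsilon$ such that

$$
\|P(x)-x\|^2\le\varepsilon+L_\varepsilon\big(C(x)-C^*\big)\qquad\text{for all }x\in\mathcal X^\circ .
$$

By (6), this gives $\int_0^t\|P(X)-X\|^2d\tau=o(t)$. Lemma 2 now shows that the martingale (7) is $o(\ell(t))$, so it is eventually smaller than $\kappa\sigma_*^2\ell(t)$. Dividing (5) by $t$ gives (3). ∎

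## Appendix C. Convergence to Non-Mixing Optimum States

*Proof of Theorem 2.* Let $m(x)=\sum_s(\varrho_s-x_{\alpha_s^*})$ be the amount of misrouted traffic. By (1) and strictness,

$$
C(x)-C^*\ge\langle\pi(x^*),x-x^*\rangle\ge\mu\,m(x).
$$

In the definition of $Q$, bound $X_\alpha(1-X_\alpha/\varrho_s)$ by $\varrho_s-X_\alpha$ if $\alpha=\alpha_s^*$, and by $X_\alpha$ otherwise. This gives $Q\le2\bar\sigma^2m(X)$. Put $\gamma=\mu-\eta\bar\sigma^2>0$ and

$$
H=V_{x^*}+\frac K\eta=\frac1\eta\sum_s\varrho_s\log\frac{\varrho_s}{X_{\alpha_s^*}}\ \ge0 .
$$

Since $\eta$ is constant, Lemma 1 yields

$$
dH\le-\gamma\,m(X)\,dt+\langle x^*-X,dZ\rangle .
$$

Thus $H(t)+\gamma\int_0^tm(X)\,d\tau$ is a nonnegative supermartingale, and it has a finite limit almost surely. Consequently $\int_0^\infty m(X)\,d\tau<\infty$ and $H(t)$ converges. Finiteness of the integral gives times $t_n\to\infty$ with $m(X(t_n))\to0$, and hence $H(t_n)\to0$. The limit of $H$ is therefore $0$, which means that $X(t)\to x^*$. ∎
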